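# Learning DFA from Simple Examples with and without Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parekh and Honavar (2001) showed that the state merging algorithm RPNI identifies DFA from polynomially many simple examples. They presented it as a non-collusive algorithm and called for a precise account of collusion. We show that RPNI can be made to collude at the highest possible rate, up to a constant factor. Over a seven-letter alphabet, it recovers any one of $2^{\Omega(n)}$ DFA from two strings of length at most $n$, although all these DFA label the two strings identically. We call a consistent learner *immune* if not even one bit can be sent to it in this way, and we construct a polynomial time immune learner for DFA. We then give tight worst-case sample bounds for exact identification of $N$-state DFA, with fixed alphabet and confidence. In the PACS model RPNI needs $\Theta(N^2\log N)$ examples, and the best immune learner needs $\Theta(N\log^2N)$. In the simple PAC model, for targets of Kolmogorov complexity at most $\kappa$ with $2\lg N\le\kappa\le N/5$, both bounds are multiplied by $2^\kappa$. There the second bound concerns computable learners that discard examples beyond a computable length. Giving up either computability or immunity lowers it to $O(\kappa2^\kappa)$.

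**Keywords:** DFA inference, exact identification, universal distribution, collusion, lower bounds

## 1. Introduction

Finding a smallest DFA consistent with a labeled sample is NP-hard, yet every DFA can be recovered in polynomial time from a well chosen sample (Gold, 1978). The RPNI algorithm (Oncina & García, 1992) recovers an $N$-state target from any sample that includes a *characteristic set* of $O(N^2)$ strings.

Li and Vitányi (1991) introduced the *simple PAC* model, in which examples are drawn from the universal distribution $\mathbf m$. Denis et al. (1996) introduced the *PACS* model, in which the distribution $\mathbf m_r$ is conditioned on a description $r$ of the target. Parekh and Honavar (2001) proved that a polynomial sample probably includes a characteristic set. This holds for every DFA in the PACS model, and for DFA of logarithmic Kolmogorov complexity in the simple PAC model. Castro and Guijarro (2000) gave related results for classes learnable with queries.

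Parekh and Honavar also observed that $r$ is itself a likely example under $\mathbf m_r$, so a learner could simply decode it. They contrasted this collusive learner with RPNI and left the definition of collusion open. The standard condition, due to Goldman and Mathias (1996), asks that a learner still succeed when correct examples are added to its teacher's sample. Kirkpatrick et al. (2019) characterized the teachers for which this is possible. The condition concerns a learner together with one teacher, and does not limit what a different teacher could send to the same learner.

We ask whether *any* teacher can collude with a given learner, and how many simple examples it costs to prevent this. Our first result is that RPNI, unmodified, can serve as a decoder. From one positive and one negative string it reads off a number of bits proportional to their length, although the labels exclude none of the candidate targets. Our second result is a polynomial time learner that is immune to all such schemes. Our third determines how far the two sample bounds of Parekh and Honavar can be lowered (Table 1). None of the results uses a complexity theoretic assumption.

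*Table 1.* Worst-case sample size for exact identification, with fixed alphabet and confidence and $2\lg N\le\kappa\le N/5$. In the second row, the learner discards examples beyond a computable length.

| Learner | PACS | Simple PAC, complexity at most $\kappa$ |
|---|---|---|
| RPNI | $\Theta(N^2\log N)$ | $\Theta(2^\kappa N^2\log N)$ |
| Best computable immune learner | $\Theta(N\log^2N)$ | $\Theta(2^\kappa N\log^2N)$ |
| Best unrestricted learner | $\Theta(1)$ | $\Omega(2^\kappa)$ and $O(\kappa2^\kappa)$ |

Without a time bound, a finite class $\mathcal C$ can be ordered so that each concept is the first one consistent with some $\lg|\mathcal C|$ examples (Doliwa et al., 2014; Gao et al., 2017). Our immune learner matches this order of magnitude for DFA, and runs in polynomial time on every sample. It uses the query algorithm of Kearns and Vazirani (1994), the counterexample search of Rivest and Schapire (1993), and the simulation of queries by a sample from Goldman and Mathias (1996). Paying only for wrongly guessed answers is the idea of self-directed learning (Goldman & Sloan, 1994).

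Section 2 gives definitions. Section 3 constructs the code for RPNI, and Section 4 the immune learner. Sections 5 and 6 prove the sample bounds in the two models. Section 7 discusses the scope of the results.

## 2. Preliminaries

Fix an alphabet $\Sigma$ with $k\ge2$ letters, two of which are written $0$ and $1$. The null string is $\lambda$, the reversal of $\alpha$ is $\alpha^R$, and $\lg$ is the binary logarithm. Strings are ordered by length and then lexicographically. The words "first" and "before" refer to this order when applied to strings.

### 2.1. Finite automata

A DFA may have undefined transitions. It is *trim* if every state lies on an accepting path. We write $H(\alpha)\in\{0,1\}$ for the label that $H$ gives to $\alpha$. Let $\mathcal C^{\le N}$ be the class of languages whose minimal complete DFA has at most $N$ states. The standard binary encoding of that DFA is denoted by $r$. Two distinct members of $\mathcal C^{\le N}$ differ on a string of length at most $2N-2$.

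A *sample* is a finite set of labeled strings in which no string has two labels. RPNI starts with the prefix tree of the positive examples, whose states are numbered in the order of their prefixes. For $i=1,2,\dots$ it tries $j=0,\dots,i-1$ in turn. A trial merges the blocks containing $i$ and $j$, and then performs the merges needed to restore determinism. The first trial whose result accepts no negative example is kept. A refused merge remains refused later, because coarser partitions accept more strings.

**Fact 1** (Oncina & García, 1992; Parekh & Honavar, 2001, proof of Lemma 1). *From the encoding of $L\in\mathcal C^{\le N}$ one can compute a sample of $O(N^2)$ strings, each of length at most $2N-1$, such that RPNI returns a DFA for $L$ on every correctly labeled superset.*

### 2.2. Learners and collusion

A *learner* $\mathcal A$ maps samples to DFA, and $\mathcal A(S)$ denotes the language of its output. It is *consistent* if $\mathcal A(S)$ always agrees with $S$.

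*Definition 1.* A *covert code* of size $M$ for $\mathcal A$ consists of samples $S_1,\dots,S_M$ and distinct languages $L_1,\dots,L_M$ such that $\mathcal A(S_i)=L_i$ and every $S_i$ agrees with every $L_j$. A learner is *immune* if it is consistent and has no covert code of size two.

The samples of a covert code rule out none of its languages. The learner obtains all $\lg M$ bits from the teacher's choice of strings.

**Lemma 1.** *A consistent learner is immune if and only if $\mathcal A(S')=\mathcal A(S)$ whenever $S\subseteq S'$ and $S'$ agrees with $\mathcal A(S)$.*

**Proof:** A pair $S\subseteq S'$ that violates the condition is a covert code. Conversely, if $S_1,S_2$ form a covert code, the condition gives $L_1=\mathcal A(S_1\cup S_2)=L_2$, a contradiction. □

Thus an immune learner satisfies the condition of Goldman and Mathias with every successful teacher. In the terminology of inductive inference, it is set-driven and conservative (see Angluin, 1980).

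### 2.3. Universal distribution

Let $K(\alpha\mid z)$ be prefix Kolmogorov complexity, and let $\mathbf m_z(\alpha)=\Theta(2^{-K(\alpha\mid z)})$ be the universal distribution on $\Sigma^*$ given $z$. The simple PAC model has $z=\lambda$, and the PACS model has $z=r$. Constants may depend on $k$ and on the universal machine.

We use the coding theorem (Li & Vitányi, 1997). If $f(\alpha,z)\ge0$ is computably approximable from below and $\sum_\alpha f(\alpha,z)\le1$ for all $z$, then $f(\alpha,z)=O(2^{-K(\alpha\mid z)})$.

A *sampling algorithm* draws $t$ labeled examples, discards those longer than a *cap*, and applies a learner to the remaining set. The cap and the learner may depend on the bounds $N$ and $\kappa$ that define the target class. The algorithm is *computable* if both are given by total computable functions, uniformly in these bounds. It *identifies* a class if, for each target in the class, it returns that language with probability at least $1-\delta$. Throughout, $0<\delta\le1/4$. Algorithms $\mathcal A_1$ and $\mathcal A_2$ of Parekh and Honavar use RPNI with cap $2N-1$.

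**Lemma 2.** *Suppose that a fixed procedure computes from $r$ a set of at most $M$ strings. Then $O(2^{K(r\mid z)}M\log(M/\delta))$ draws from $\mathbf m_z$ include this set with probability at least $1-\delta$.*

**Proof:** A member is described by a program for $r$ followed by an index, whose length is determined by $r$. Hence each member has probability at least $p=\Omega(2^{-K(r\mid z)}/M)$. The probability of missing some member in $t$ draws is at most $Me^{-pt}$. □

**Lemma 3.** *Let $E_1,\dots,E_M$, with $M\ge4$, be disjoint sets of total probability at most $p\le1$. If $t$ independent draws meet all of them with probability at least $1-\delta$, then*
$$t\ge\frac{M}{4p}\ln\frac{M}{4\delta}.$$

**Proof:** At least half of the sets have probability at most $2p/M\le1/2$. Let $X$ count the missed sets. Its mean satisfies $\mu\ge(M/2)e^{-4pt/M}$. Since $(1-a-b)^t\le(1-a)^t(1-b)^t$, the events of missing two different sets are negatively correlated. So $E[X^2]\le\mu+\mu^2$, and the Cauchy–Schwarz inequality gives
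$$\delta\ge\Pr(X>0)\ge\mu/(1+\mu).$$
Therefore $\mu\le2\delta$, which is the stated bound. □

## 3. Collusion with the RPNI algorithm

With a single positive example, the teacher controls the order in which RPNI discovers states. We will hide the message in that order.

**Lemma 4.** *On one positive string $x$ and one negative string $y$, RPNI is equivalent to the following procedure. Keep a DFA, called the core, which initially has one state and no transitions, and read $x$ in it. At each undefined transition:*

1. *Try the existing states as its destination, in order of creation, and keep the first trial that is not refused.*
2. *To evaluate a trial, attach as a fresh path whatever part of $x$ the enlarged core cannot read, and make the end of $x$ the only accepting state. Refuse the trial if $y$ is accepted.*
3. *If all trials are refused, create a new state as the destination.*

*The output is the final core, accepting at the state where $x$ ends.*

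**Proof:** The prefix tree is a path. By induction, before iteration $i$ the hypothesis consists of a core and one attached path, possibly empty. The core has the blocks of $0,\dots,i-1$ as states, and has the transitions used by the first $i-1$ letters.

Suppose that letter $i$ uses a core transition. Then $i$ already lies in a block with least element $i_0<i$. All merges with $j<i_0$ were refused at iteration $i_0$ and remain refused. The trial $j=i_0$ changes nothing.

Otherwise $i$ is the first state of the attached path. Merging it with a core block adds one core transition. Restoring determinism then folds the path into the core as far as the core can read it. The blocks are first tried in the order of their least elements, which is their order of creation. □

We now define the targets, over the letters $s,u_0,u_1,d_0,d_1,a,b$. Fix $\ell\ge1$ and put $n=2^\ell$. The states are the start state $\bot$, the only accepting state $\top$, and the *nodes* $v\in\{0,1\}^{\le\ell}$. The nodes of length $\ell$ are the *leaves* $v_1,\dots,v_n$. The *heights* of $\bot$, $\top$ and a node $v$ are $0$, $1$ and $|v|+2$. The parent of $vi$ is $v$, and the parent of the root $\lambda$ is $\top$.

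For a permutation $\sigma$ of the leaves, the DFA $A_\sigma$ has exactly the following transitions.

- From $\bot$, the letter $s$ leads to $\top$ and every other letter loops.
- From $\top$, both $d_0$ and $d_1$ lead to $\bot$, and $u_0$ leads to the root.
- From the root, both $d_0$ and $d_1$ lead to $\top$.
- From a node $v$ that is not a leaf, $u_i$ leads to $vi$.
- From a node $vi$, the letter $d_i$ leads to $v$, and $d_{1-i}$ leads to the parent of $v$.
- From $\top$ and from every node that is not a leaf, $b$ leads to $\top$.
- From a leaf $v$, the letter $a$ leads to $\sigma(v)$, and $b$ leads to $\sigma^{-1}(v)$.

Put $W(\top)=T(\top)=\lambda$. For a node $v=i_1\cdots i_h$ put
$$W(v)=u_0u_{i_1}\cdots u_{i_h},\qquad T(v)=d_{i_h}\cdots d_{i_1}d_0.$$
The string $W(q)$ leads from $\top$ to $q$. The string $T(q)$ tests for $q$ in the following sense.

**Lemma 5.** *For $q\ne\bot$, the string $T(q)$ takes $q$ to $\top$. It takes every other state of no greater height to $\bot$.*

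**Proof:** The first assertion follows from the transitions. The length of $T(q)$ is one less than the height of $q$, and each of its letters lowers the height until $\bot$ is reached. A state of no greater height avoids $\bot$ only if it has the height of $q$ and loses exactly one unit at every step. This forces all its bits to equal those of $q$. □

Let $x_\sigma$ be the concatenation of four parts.

1. The preamble $u_0u_1d_0d_1ab\;s\,d_0\,s\,d_1\,s$.
2. For each node $v$, the blocks $W(v)T(v)$ and $W(v)\,d\,T(q)$. Here $d$ is the one of $d_0,d_1$ with which $T(v)$ does not begin, and $q$ is its destination from $v$. Nodes are taken in order of height, and **the leaves are taken in the order $\sigma(v_1),\dots,\sigma(v_n)$**.
3. The block $W(p)\,b$ for $p=\top$ and for each node $p$ that is not a leaf.
4. For $j=1,\dots,n$, the block $W(v_j)\,ab\,T(v_j)$.

Only the order of the leaves in part 2 depends on $\sigma$. Let $y_\sigma=x_\sigma d_0$, and let $S_\sigma$ label $x_\sigma$ positive and $y_\sigma$ negative.

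**Theorem 1.** *The samples $S_\sigma$ and the languages $L(A_\sigma)$ form a covert code of size $n!$ for RPNI. Each sample consists of two strings of length $O(n\log n)$, and each $A_\sigma$ has $2n+1$ states.*

**Proof:** There are $O(n)$ blocks of length $O(\ell)$. The languages are distinct, since $A_\sigma$ accepts $W(v_i)\,a\,T(v_j)$ exactly when $\sigma(v_i)=v_j$.

*Claim 1.1: Every $A_\tau$ agrees with every $S_\sigma$.*

The preamble leads to $\top$. The blocks of parts 2 and 3 lead from $\top$ to $\top$ by transitions that do not depend on $\tau$. The blocks of part 4 also return to $\top$, because $ab$ fixes every leaf in every $A_\tau$. Hence $x_\sigma$ ends at $\top$, and $y_\sigma$ ends at $\bot$.

*Claim 1.2: On $S_\sigma$, the core always remains a subautomaton of $A_\sigma$.*

A trial that preserves this property is never refused. Indeed, $x_\sigma$ then ends at $\top$ or at the end of the attached path, and in neither case is $x_\sigma d_0$ accepted. It remains to show that all trials made before the correct decision are refused.

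For each of the first six letters, the first trial is the correct loop at $\bot$. A loop on $s$ would give an automaton accepting every string, so it is refused and $\top$ is created. The first trials for $d_0$ and $d_1$ at $\top$ are correct.

The letter $s$ does not occur after the preamble. From then on, any trial under which the reading of $x_\sigma$ reaches $\bot$ is refused, because both strings then end at $\bot$.

Part 2 creates the states in order of height, and adds both $d$-transitions of a state before creating the next state. Consider an undefined transition whose correct destination is $q$ and which is followed in $x_\sigma$ by $T(q)$. The trials before the correct decision use states created before $q$; if $q$ is new, these are all the existing states. These states have height at most that of $q$. Their $d$-transitions are already in the core and lead to such states again. By Lemma 5, each of these trials reaches $\bot$ and is refused.

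This argument covers all new transitions in parts 2 and 3. The block $W(v)T(v)$ contains two: the one entering $v$, followed by $T(v)$, and the one leaving $v$, followed by the test for its parent. Each other block of these parts contains one, followed by the test for its destination. In part 3 that test is $T(\top)=\lambda$.

In block $j$ of part 4, RPNI must choose the destination of $a$ from $v_j$. The next letters are $b\,T(v_j)$, and the trials proceed as follows.

- The trial $\bot$ is refused.
- From $\top$ or a node that is not a leaf, $b$ leads to $\top$ and $T(v_j)$ then leads to $\bot$. These trials are refused.
- For $i<j$, the transition on $b$ from $\sigma(v_i)$ to $v_i$ is already in the core. The test $T(v_j)$ takes $v_i$ to $\bot$, so the trial $\sigma(v_i)$ is refused.
- The next state in order of creation is $\sigma(v_j)$, which is correct.

The following transition, on $b$ from $\sigma(v_j)$, has correct destination $v_j$ and is followed by $T(v_j)$. The earlier argument applies to it. This proves the claim.

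Finally, $x_\sigma$ uses every transition of $A_\sigma$ and ends at $\top$. So RPNI returns $A_\sigma$. □

The code carries $\lg n!=\Theta(n\log n)$ bits. There are only $2^{O(m)}$ samples of total length $m$, so no learner admits a higher rate by more than a constant factor.

**Corollary 1.** *There is a constant $c>0$ such that, for all large $N$, the following holds over seven letters. Some covert code for RPNI has $2^{\Omega(N)}$ languages in $\mathcal C^{\le N}$, and Algorithm $\mathcal A_2$ with sample size two returns each of them, when it is the target, with probability at least $c$.*

**Proof:** Take the largest $\ell$ for which $|y_\sigma|\le2N-1$. Then $n\log n=\Theta(N)$ and $2n+2\le N$. Both strings are computable from $r$, so each has probability $\Omega(1)$ under $\mathbf m_r$. □

*Remark.* Arbitrary automata can be sent in this way. First, we may add letters that map leaves to leaves independently of $\sigma$. Put each new letter at the beginning of the preamble, and add a block $W(p)\,c\,T(q)$ to part 3 for each new transition from a leaf $p$ to $q$ on $c$. The proof is unchanged.

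Now take a complete DFA with states $1,\dots,N$, start state $1$ and a single accepting state $f$. Every DFA has this form after an end marker is added. Use its letters as the new letters, and name some of the leaves by triples $(p,c,q)$. Let the letter $c$ send $(p,c',q)$ to $(q,c,1)$. Let $\sigma$ exchange $(q,c,1)$ and $(q,c,q')$, where $q'$ is the $c$-successor of $q$. For any fixed letter $e$, the given DFA accepts $c_1\cdots c_m$ exactly when $A_\sigma$ accepts
$$W(1,e,1)\;c_1a\cdots c_ma\;e\;T(f,e,1).$$

## 4. Learning DFA without collusion

Our learner runs a query algorithm and guesses every answer that the sample does not supply. It then binds its output to those guesses, so that adding examples which agree with the output cannot alter the run. The guesses might force the query algorithm to continue forever. To prevent this, the learner keeps a second automaton and uses it to consume one example in every round.

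### 4.1. The query procedure

The procedure keeps a set $P$ of access strings, initially $\{\lambda\}$, and a binary tree. The leaves of the tree are the members of $P$, and each inner node carries a string. A *row* is a string $pa$ with $p\in P$ and $a\in\Sigma$. A row $\alpha$ starts at the root. At a node carrying $\gamma$, it moves to the child given by the label of $\alpha\gamma$. Rows keep their positions between calls, so a row passes each node at most once.

The operation *build* asks for the label of each $p\in P$ and moves every row down to a leaf. It returns the complete DFA $G$ with state set $P$ and start state $\lambda$. The state $p$ is accepting if its label is $1$, and its $a$-successor is the leaf reached by $pa$.

The operation *refine* takes a string $z=z_1\cdots z_m$ whose label is known to differ from $G(z)$. Let $p_i$ be the state of $G$ after $i$ letters, and let $g(i)$ be the label of $p_iz_{i+1}\cdots z_m$. Since $g(0)\ne g(m)$, binary search finds $i$ with $g(i)\ne g(i+1)$ using at most $\lceil\lg m\rceil$ queries. The string $p_iz_{i+1}$ is added to $P$. The leaf $p_{i+1}$ is replaced by a node carrying $z_{i+2}\cdots z_m$, whose children $g(i)$ and $g(i+1)$ are $p_iz_{i+1}$ and $p_{i+1}$ respectively.

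By induction, two members of $P$ are separated by the string at their lowest common ancestor. So if all answers agree with a language in $\mathcal C^{\le N}$, then $|P|\le N$. Members of $P$ have length less than $|P|$.

Each query comes with a *guess*. For a row at a node, the guess is the majority answer among the rows that passed that node earlier, with ties resolved as $0$. Every other guess is $0$.

### 4.2. The learner

The learner keeps a complete DFA $H$, a string $\theta$ and a finite set $Q$. A string is *settled* if it belongs to $Q$ or comes before $\theta$. To *patch* $H$ at $\alpha$ is to set the label of $\alpha$ and leave all other labels unchanged. Copying the path of $\alpha$ does this with at most $|\alpha|+1$ new states. Figure 1 gives the algorithm.

```
Algorithm B
Input: a sample S          Output: a DFA

Answer a query α with guess b as follows:
    if α is not settled then
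        if α occurs in S then b = its label in S
        patch H so that H(α) = b, and add α to Q
    answer H(α)

begin
    H = the one-state DFA for the empty language;  θ = λ;  Q = ∅
    repeat
        1) G = build
        2) if G and H agree on all settled strings then H = G
        3) if H agrees with S then return H
           x = the first string of S that H labels wrongly
           patch H to correct x, add x to Q, and set θ = x
        4) z = the first settled string on which G and H differ
           refine(z)
end
```

*Figure 1.* An immune learner for DFA.

**Lemma 6.** *Algorithm $\mathcal B$ is consistent and runs in time polynomial in the size of its sample.*

**Proof:** Every step preserves two invariants: $H$ never changes on a settled string, and $H$ agrees with $S$ on the settled strings of $S$. In particular, the string $x$ of step 3 is not yet settled, so $\theta$ never decreases.

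The string $z$ of step 4 exists. If step 2 replaced $H$, then $x$ qualifies. Otherwise step 2 found a settled disagreement.

Each round that does not return settles a new string of $S$. Hence the number $J$ of rounds is at most $|S|+1$.

Let $B$ be the greatest length of a string $x$ chosen in step 3, and let $\Lambda$ be the greatest length of a settled string. In round $j$, each query is a string of length at most $j$ followed by a suffix of a string settled before the current call of *build* or *refine*. Each call therefore raises the greatest settled length by at most $j$. Counting queries as well gives
$$\Lambda\le B+J(J+1),\qquad |Q|\le kJ^2+2J+J\lceil\lg(\Lambda+1)\rceil.\tag{1}$$
The automaton $H$ has at most $J+|Q|(\Lambda+1)$ states. Steps 2 and 4 are carried out by checking $Q$ directly and comparing $\theta$ with the first disagreement of $G$ and $H$, which is found in their product automaton. All of this takes polynomial time. Consistency follows from step 3. □

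**Lemma 7.** *Algorithm $\mathcal B$ is immune.*

**Proof:** Let $H^*$ be the output on $S$, and let $S'\supseteq S$ agree with $H^*$. We show that the two runs coincide.

Suppose that an unsettled query $\alpha$ occurs in $S'$ but not in $S$. The run on $S$ settles $\alpha$ with the guessed label, so $H^*$ gives it that label, and so does $S'$.

Suppose that the run on $S$ chooses $x$ in step 3. All strings before $x$ then become settled, so the current $H$ agrees with $H^*$ on them. Thus $x$ is also the first wrongly labeled string of $S'$.

Finally, $H^*$ passes the stopping test on $S'$. Lemma 1 completes the proof. □

**Lemma 8.** *From the encoding of $L\in\mathcal C^{\le N}$ one can compute a sample $S_L$ with $\mathcal B(S_L)=L$. It has $O(N\log N)$ strings, each of length $O(N^4)$.*

**Proof:** Run $\mathcal B$ with $S$ replaced by the labeling of all of $\Sigma^*$ by $L$. A DFA for $L$ lets us carry out every step. All answers agree with $L$, and every completed round enlarges $P$. So the run returns $L$ within $N$ rounds.

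Let $S_L$ contain, with their correct labels, the wrongly guessed queries and the strings $x$ of step 3. On $S_L$ the learner obtains the same answers and chooses the same strings $x$. Hence it returns $L$.

We first bound the lengths. When $x$ is chosen, $H$ agrees with $L$ on $Q$. Outside $Q$ it agrees with an automaton $G'$ of at most $N$ states, namely the last one adopted in step 2 or else the initial one. Thus $x$ is the first string outside $Q$ on which $G'$ and $L$ differ.

Their symmetric difference has a DFA with at most $N^2$ states. From any of its members of length at least $N^2$, deleting a cycle gives another member that is shorter by at most $N^2$. If $|x|\ge(|Q|+1)N^2$, we obtain $|Q|+1$ distinct shorter members, and one of them lies outside $Q$. This is impossible, so $B<(|Q|+1)N^2$. By (1),
$$\Lambda=O(N^4+N^3\log(\Lambda+1)),$$
and therefore $\Lambda=O(N^4)$.

We now count the strings. Step 3, the labels of access strings and the binary searches contribute $O(N\log N)$.

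Suppose that a node sends $n_0$ rows to one child and $n_1$ to the other during the whole run, and put $m=\min(n_0,n_1)$. At most $m$ wrong guesses at this node have the less frequent answer. The other answer is guessed wrongly only when its count so far is at most $m$, which happens at most $m+1$ times. So the node causes at most $2m+1$ wrong guesses.

There are at most $kN$ rows. Each row takes the less frequent side at most $\lg(kN)$ times, since doing so at least halves the number of rows sharing its path. Summing over the nodes gives at most $2kN\lg(kN)+N$ wrong guesses. □

**Theorem 2.** *There is a polynomial time immune learner for DFA for which every $L\in\mathcal C^{\le N}$ has a characteristic set of $O(N\log N)$ strings of length $O(N^4)$. The learner is not given $N$.*

**Proof:** Combine Lemmas 6, 7 and 8. By Lemma 1, the learner returns $L$ on every correctly labeled superset of $S_L$. □

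## 5. Sample size under the PACS model

Call a learner *merge-maximal* if it returns a consistent trim DFA that has no consistent proper deterministic quotient. This is closely related to the border set of Dupont et al. (1994). RPNI is merge-maximal: the least elements of any two final blocks were tried against each other and refused. So is any state merging algorithm that continues until no merge is possible, and any learner that returns a smallest consistent trim DFA.

In the next two lemmas $N$ is large, and $w$ is any binary string of length at most $N/2$. The prefix $w$ will be needed in Section 6.

**Lemma 9.** *From $N$ and $w$ one can compute a language $L\in\mathcal C^{\le N}$ and $\Omega(N^2)$ disjoint subsets of $w\Sigma^*$ such that a merge-maximal learner returns $L$ only on samples that meet all these subsets.*

**Proof:** Let $\ell=\lfloor\lg(N/6)\rfloor$ and $L=\{wvv^R:v\in\{0,1\}^\ell\}$. Its minimal DFA has at most $|w|+3\cdot2^\ell\le N$ states.

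Take $u,v\in\{0,1\}^\ell$ with $u$ ending in $0$ and $v$ ending in $1$. In the minimal trim DFA, the states reached by $wu$ and $wv$ are reached by no other strings. Each has a single outgoing transition, and the two transitions have different letters. Merging these states therefore gives a deterministic automaton whose language is $L$ together with
$$E_{u,v}=\{wuv^R,\;wvu^R\}.$$
This automaton is a proper quotient of every trim DFA for $L$. So the learner can return $L$ only if its sample meets $E_{u,v}$. These $4^{\ell-1}$ sets are disjoint. □

The next proof uses an edge count familiar from sample compression and teaching (Kuzmin & Warmuth, 2007; Kirkpatrick et al., 2019).

**Lemma 10.** *For every sampling algorithm with an immune learner there are a language $L\in\mathcal C^{\le N}$ and $\Omega(N\log N)$ strings in $w\Sigma^*$, all of which must be drawn for the algorithm to return $L$. If the algorithm is computable, $L$ can be computed from $w$ and the algorithm's parameters.*

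**Proof:** Every $F\subseteq\{0,1\}^\ell$ has a DFA with $O(2^\ell/\ell)$ states (Champarnaud & Pin, 1989). Indeed, put $h=\lfloor\lg\ell\rfloor-1$. Use a binary tree for the first $\ell-h$ levels. On each remaining level use one state for each of the at most $2^{2^h}\le2^{\ell/2}$ residual languages. We can therefore choose $\ell$ with $2^\ell=\Theta(N\log N)$ so that every language $wF$ is in $\mathcal C^{\le N}$.

For $\alpha\in w\{0,1\}^\ell$, let $S(F,\alpha)$ consist of all strings within the cap other than $\alpha$, labeled by $wF$. Call $\alpha$ *needed* for $F$ if the learner does not return $wF$ on $S(F,\alpha)$. By Lemma 1, it then returns $wF$ on no subset of $S(F,\alpha)$. So every needed string must be drawn.

If $wF$ and $wF'$ differ only at $\alpha$, then $S(F,\alpha)=S(F',\alpha)$. Hence $\alpha$ is needed for at least one of them. By averaging, some $F$ has at least $2^{\ell-1}$ needed strings. For a computable algorithm, exhaustive search finds the first such $F$. □

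**Theorem 3.** *Consider identification of $\mathcal C^{\le N}$ in the PACS model, for large $N$.*

1. *Every sampling algorithm with a merge-maximal learner needs $\Omega(N^2\log(N/\delta))$ examples. RPNI with cap $2N-1$ attains this bound.*
2. *Every sampling algorithm with an immune learner needs $\Omega(N\log N\,\log(N/\delta))$ examples. Algorithm $\mathcal B$ with cap $O(N^4)$ attains this bound in polynomial time.*

**Proof:** For the lower bounds, use Lemmas 9 and 10 with $w=\lambda$, and Lemma 3 with $p=1$. For the upper bounds, apply Lemma 2 to the sets of Fact 1 and Lemma 8, using $K(r\mid r)=O(1)$. □

## 6. Sample size under the simple PAC model

Let $\mathcal C(N,\kappa)$ consist of the languages in $\mathcal C^{\le N}$ with $K(r)\le\kappa$. Throughout this section $N$ is large and $2\lg N\le\kappa\le N/5$.

Most languages used in Lemma 10 are far too complex to belong to this class. However, the first one that is hard for a given computable learner is simple. Li and Vitányi (1992) used the same observation to compare average and worst-case running times. We combine it with a prefix that makes the needed examples as rare as possible.

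**Lemma 11.** *For every constant $c\ge1$ and all large $N$ there is a binary string $w$, of length at most $N/2$, from which $N$ and $\kappa$ can be decoded and for which*
$$K(w)\le\kappa-c,\qquad \mathbf m(w\Sigma^*)=O(2^{-\kappa}).$$

**Proof:** Let $w(z)$ encode $N$, $\kappa$ and a binary string $z$, by doubling the bits of each field and ending the field with $01$. All such encodings form a decidable prefix-free set. We have $K(w(\lambda))\le\lg N+O(\log\kappa)\le\kappa-c$.

Choose an incompressible string $z^*$ of length $\kappa+O(1)$ with $K(w(z^*))\ge\kappa$. Let $z$ be its longest prefix with $K(w(z))\le\kappa-c$, and put $w=w(z)$. Appending a bit to $z$ raises the complexity by $O(1)$, so $K(w)\ge\kappa-c-O(1)$. Also $|w|\le2\kappa+O(\log N)\le N/2$.

On the prefix-free set of encodings, the function $v\mapsto\sum_\beta2^{-K(v\beta)}$ is approximable from below and sums to at most one. The coding theorem gives $\mathbf m(w\Sigma^*)=O(2^{-K(w)})$. □

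**Theorem 4.** *Consider identification of $\mathcal C(N,\kappa)$ in the simple PAC model.*

1. *Every sampling algorithm with a merge-maximal learner needs $\Omega(2^\kappa N^2\log(N/\delta))$ examples. RPNI with cap $2N-1$ attains this bound.*
2. *Every computable sampling algorithm with an immune learner needs $\Omega(2^\kappa N\log N\,\log(N/\delta))$ examples, where the constant and the least admissible $N$ may depend on the algorithm. Algorithm $\mathcal B$ with cap $O(N^4)$ attains this bound.*

**Proof:** The upper bounds follow from Lemma 2, Fact 1 and Lemma 8.

For the lower bounds, take $w$ from Lemma 11. The language of Lemma 9 or Lemma 10 is computable from $w$, so its complexity is at most $K(w)+O(1)$. For a large enough constant $c$ it belongs to $\mathcal C(N,\kappa)$. The sets that the sample must meet lie in $w\Sigma^*$. Apply Lemma 3 with $p=O(2^{-\kappa})$. □

For $\kappa=c\lg N$ with $c\ge2$, and fixed $\delta$, Algorithm $\mathcal A_1$ thus needs $\Theta(N^{c+2}\log N)$ examples. We finish by showing that part 2 requires both computability and immunity.

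**Lemma 12.** *Let $D(j,z)$ be the set of first disagreements between pairs of regular languages whose encodings satisfy $K(r\mid z)\le j$. Then $O(2^j(j+\log(1/\delta)))$ draws from $\mathbf m_z$ include $D(j,z)$ with probability at least $1-\delta$.*

**Proof:** Let $n_j\le2^j$ be the number of these languages. Their characteristic sequences form a binary tree with at most $n_j$ branching nodes. Each first disagreement is the position of a branching node, so $|D(j,z)|\le n_j$.

The sets $D(j,z)$ are uniformly enumerable, and Kraft's inequality gives $\sum_jn_j2^{-j}\le2$. Apply the coding theorem to the sum of $2^{-j-1}$ over all $j$ with $\alpha\in D(j,z)$. It shows that every member of $D(j,z)$ has probability $\Omega(2^{-j})$. A union bound completes the proof. □

**Theorem 5.** *In the simple PAC model, $O(2^\kappa(\kappa+\log(1/\delta)))$ examples suffice to identify $\mathcal C(N,\kappa)$ by either of the following:*

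1. *a sampling algorithm with an immune learner, not required to be computable;*
2. *a decoding algorithm that runs in time polynomial in $N$ and the number of examples.*

*Every algorithm needs $\Omega(2^\kappa)$ examples. In the PACS model, the decoding algorithm identifies $\mathcal C^{\le N}$ from $O(\log(1/\delta))$ examples.*

**Proof:** For the first algorithm, list the regular languages with those of $\mathcal C(N,\kappa)$ at the front. Use cap $2N-1$ and return the earliest consistent language in the list. This learner is immune, and it succeeds once $D(\kappa,\lambda)$ has been drawn.

The second algorithm adds a frequency test to the decoder suggested by Parekh and Honavar. Choose $\eta=\Theta(2^{-\kappa})$ so that $\mathbf m(r)\ge\eta$ for every target. Among $t$ draws, take as candidates the encodings of languages in $\mathcal C^{\le N}$ that occur at least $h=\lceil\eta t/2\rceil$ times. Return a candidate that agrees with all drawn examples of length at most $2N-1$.

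The target fails to be a candidate with probability at most $e^{-\eta t/8}$. A string of probability $p<\eta/16$ occurs at least $h$ times with probability at most
$$(etp/h)^h\le(2ep/\eta)\,2^{-(h-1)}.$$
Summed over all such strings, this is at most $(2e/\eta)2^{-(h-1)}$. For the stated sample size, both failure probabilities are at most $\delta/3$.

Outside these events, the target is a candidate and every candidate has complexity at most $\kappa+O(1)$. By Lemma 12, with probability at least $1-\delta/3$ the sample contains the first disagreement between the target and every other language of that complexity. The decoder then returns the target. The same proof, conditioned on $r$ and with a constant in place of $\kappa$, gives the PACS bound.

For the lower bound, take $w$ from Lemma 11. Both $\emptyset$ and $\{w\}$ belong to $\mathcal C(N,\kappa)$, and their samples coincide unless $w$ is drawn. Since $\delta\le1/4$, this requires $t\,\mathbf m(w)\ge1/2$. □

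## 7. Discussion

The analysis of RPNI by Parekh and Honavar uses characteristic sets and does not rely on decoding. Theorem 1 shows that this freedom from collusion depends on those samples, since other samples turn the same algorithm into a decoder. Immunity is a property of the learner alone, and it can be achieved in polynomial time with fewer simple examples than RPNI needs.

Immunity also costs no more, up to constant factors, than the condition of Goldman and Mathias. The proof of Lemma 10 uses only the fact that success survives the addition of correct examples within the cap. In the simple PAC model this cost is computational, as Theorems 4 and 5 together show.

The results have three limits. The probability in Corollary 1 is a constant that depends on the universal machine. We do not claim that more draws bring it close to one, because extra positive examples change the order of merges. The code of Theorem 1 uses seven letters, and we have not constructed one over two. Finally, all our bounds concern exact identification. They rule out polynomial samples once $\kappa/\log N$ is unbounded, but say nothing about approximate learning of such targets.

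## References

Angluin, D. (1980). Inductive inference of formal languages from positive data. *Information and Control, 45*, 117–135.

Castro, J., & Guijarro, D. (2000). PACS, simple-PAC and query learning. *Information Processing Letters, 73*, 11–16.

Champarnaud, J.-M., & Pin, J.-E. (1989). A maxmin problem on finite automata. *Discrete Applied Mathematics, 23*, 91–96.

Denis, F., D'Halluin, C., & Gilleron, R. (1996). PAC learning with simple examples. In *Proceedings of STACS'96* (pp. 231–242).

Doliwa, T., Fan, G., Simon, H. U., & Zilles, S. (2014). Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research, 15*, 3107–3131.

Dupont, P., Miclet, L., & Vidal, E. (1994). What is the search space of the regular inference? In *Proceedings of ICGI'94* (pp. 25–37).

Gao, Z., Ries, C., Simon, H. U., & Zilles, S. (2017). Preference-based teaching. *Journal of Machine Learning Research, 18*.

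Gold, E. M. (1978). Complexity of automaton identification from given data. *Information and Control, 37*, 302–320.

Goldman, S., & Mathias, H. (1996). Teaching a smarter learner. *Journal of Computer and System Sciences, 52*, 255–267.

Goldman, S., & Sloan, R. (1994). The power of self-directed learning. *Machine Learning, 14*, 271–294.

Kearns, M., & Vazirani, U. (1994). *An introduction to computational learning theory*. MIT Press.

Kirkpatrick, D., Simon, H. U., & Zilles, S. (2019). Optimal collusion-free teaching. In *Proceedings of ALT 2019*. arXiv:1903.04012.

Kuzmin, D., & Warmuth, M. (2007). Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research, 8*, 2047–2081.

Li, M., & Vitányi, P. (1991). Learning simple concepts under simple distributions. *SIAM Journal on Computing, 20*, 911–935.

Li, M., & Vitányi, P. (1992). Average case complexity under the universal distribution equals worst-case complexity. *Information Processing Letters, 42*, 145–149.

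Li, M., & Vitányi, P. (1997). *An introduction to Kolmogorov complexity and its applications* (2nd ed.). Springer.

Oncina, J., & García, P. (1992). Inferring regular languages in polynomial update time. In *Pattern recognition and image analysis* (pp. 49–61). World Scientific.

Parekh, R., & Honavar, V. (2001). Learning DFA from simple examples. *Machine Learning, 44*, 9–35.

Rivest, R., & Schapire, R. (1993). Inference of finite automata using homing sequences. *Information and Computation, 103*, 299–347.
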